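# Layer Widths Alone Can Program a Deep Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ratio of the desired parameters is the probability that a network with random parameters is close to a target function. We determine how large the choice of architecture can make it. We consider fully connected networks on $[0,1]$ with activation $\max\{0,t\}-1$, independent centered Gaussian parameters and standardized output. A sign symmetry bounds the ratio by $1/2$. We show that this bound is approached for every target function and every accuracy. The target enters only through the list of layer widths, which is fixed before the parameters are drawn, and the size is polynomial for Hölder targets. More generally, every sign-symmetric probability distribution on standardized functions is a limit of the distributions of such networks. Depth is essential: with $L$ layers, the ratio of any continuous non-affine target at squared error $\epsilon$ is $O(L\epsilon^{1/(8L)})$, whatever the widths and variances.

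## I. Introduction

The advantage of deep neural networks is usually explained by existence theorems. A small deep network can approximate certain functions for which shallower networks need many units [2]–[5] or large weights [6]. These theorems exhibit one good value of the parameters. They do not say how common good values are.

Esaki, Nakahara and Matsushima [1] proposed to measure this by the *ratio of the desired parameters*, the fraction of parameter values that bring the network close to the target. They estimated it by drawing Gaussian parameters and standardizing the output. For a sine and a Weierstrass function, a deep network had a larger ratio than a shallow one. Their evidence for this criterion was numerical.

Similar quantities control the generalization of random interpolating networks [7]–[9]. The lower bounds proved in [8], [9] are exponentially small in the size of a network that represents the target. This seems natural, since one expects every detail of the target to require a coincidence among the random parameters.

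In this paper, we show that a deep network needs no coincidence other than the sign of its output. For every target there is a list of widths for which almost half of all parameter values are desired. At bounded depth, no choice of widths achieves this at high accuracy for any continuous non-affine target.

The idea is as follows. In a wide random layer, the standard deviation of the next layer's input is an almost deterministic function of the current one. The width sets a multiplicative gain in this function. If a constant is subtracted from the ReLU, the function is not monotone, and a sequence of gains can program an arbitrary lookup table. Further layers then make the values at different inputs almost perfectly correlated. The output is the programmed function times a single Gaussian number.

The recursion for the standard deviation is the length map of Poole et al. [10]. The correlation map is that of Cho and Saul [11], and its convergence to one with depth is well known [12]. Our lookup tables are in the spirit of constructions for very narrow networks with chosen weights [13], [14]. The new step is to carry out such a computation inside the length map.

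There are other ways to obtain useful functions from random weights. Gaier and Ha [15] searched experimentally for architectures that perform well with a single shared random weight. In the strong lottery ticket theorem [16], a subnetwork is selected after the weights have been seen. The ridgelet prior [17] imitates a given Gaussian process by using dependent weights. Here the parameters are independent, their variances do not encode the target, and nothing is selected after they are drawn. To our knowledge, no universal approximation theorem was known in this setting.

We prove the following.

1. For every target, the ratio can be made arbitrarily close to its upper bound $1/2$, at polynomial size for Hölder targets (Theorem 1).
2. The limiting distributions of random networks on standardized functions are exactly the sign-symmetric ones (Theorem 2).
3. At every fixed depth, the ratio of every continuous non-affine target tends to zero with the error, uniformly in widths and variances (Theorem 3).

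## II. Definitions and Theoretical Facts

We write $t_+=\max\{0,t\}$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. The letter $C$ denotes positive constants that may change from line to line. They are absolute unless stated otherwise.

### A. Deep Neural Networks

A network with $L$ layers is a function
$$F_\theta=f^{(L)}\circ g\circ f^{(L-1)}\circ\cdots\circ g\circ f^{(1)},$$
where $f^{(l)}:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is affine and $n_0=n_L=1$. The activation
$$g(t)=t_+-1$$
acts on each coordinate.

Subtracting a constant from the ReLU is a known way to center it [18]. Any positive offset is equivalent to $1$ after rescaling the first layer and the biases. The offset can be absorbed into the next bias, so these networks compute exactly the functions of ReLU networks with the same widths. It does change the distribution of a random network.

**Definition 1.** An *architecture* consists of widths $n_1,\dots,n_{L-1}$ and scales $\sigma_1,\dots,\sigma_L>0$. All parameters are independent, and the weights and biases of $f^{(l)}$ have distribution $N(0,\sigma_l^2)$. The architecture has *common scale* $\sigma$ if $\sigma_1=1$ and $\sigma_2=\cdots=\sigma_L=\sigma$.

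Given $\sigma$, an architecture with common scale is just a list of integers.

### B. The Ratio of the Desired Parameters

Let $\mathbb S$ be the set of functions in $L^2[0,1]$ with mean zero and norm one. The *standardization* of a nonconstant function $F$ is
$$\widehat F=\frac{F-\int F}{\|F-\int F\|}\in\mathbb S .$$
For constant $F$ we put $\widehat F=0$. Centering is an orthogonal projection, and normalizing at most doubles the distance to a unit vector. Hence, for $u\in\mathbb S$, a constant $c$ and $\delta<1$,
$$\|F-u-c\|\le\delta\quad\Longrightarrow\quad\|\widehat F-u\|\le2\delta. \tag{1}$$

We use the Gaussian, standardized form of the ratio from the experiments of [1], and we standardize the target as well. Section III-B treats the ratio without standardization.

**Definition 2.** For a nonconstant target $F^*\in L^2[0,1]$ and $0<\epsilon<1$, the *ratio of the desired parameters* of an architecture is
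$$R_\epsilon=\mathbb P\big(\|\widehat F_\theta-\widehat{F^*}\|^2\le\epsilon\big).$$

Changing the sign of $f^{(L)}$ preserves the distribution of the parameters. The balls of radius $\sqrt\epsilon$ around $\pm\widehat{F^*}$ are disjoint. Therefore every architecture satisfies
$$R_\epsilon\le\tfrac12. \tag{2}$$

### C. Deep Neural Networks and Lengths

#### 1) One Random Layer

Let $z_i^{(l)}(x)$ be $\sqrt{\pi/2}$ times the $i$-th output of $f^{(l)}$ when the network has input $x$. Write $\mathbb E_l$ and $\mathbb P_l$ for conditioning on the parameters of the layers before $l$. Under this conditioning, the $z_i^{(l)}$ are independent centered Gaussian processes with a common covariance $K_l$.

**Definition 3.** The *length* and the *correlation* at layer $l$ are
$$s_l(x)=K_l(x,x)^{1/2},\qquad \rho_l(x,x')=\frac{K_l(x,x')}{s_l(x)s_l(x')}.$$

The lengths are positive because of the biases. With $\varphi(z)=\sqrt2z_+-\sqrt\pi$, we have
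$$K_{l+1}=\frac{\sigma_{l+1}^2n_l}{2}\,G_l,\qquad G_l(x,x')=\frac1{n_l}\Big(\sum_{i=1}^{n_l}\varphi\big(z_i^{(l)}(x)\big)\varphi\big(z_i^{(l)}(x')\big)+\pi\Big). \tag{3}$$
We call $(\sigma_{l+1}^2n_l/2)^{1/2}$ the *gain* of layer $l$. Define
$$H(s)=\sqrt{(s-1)^2+\pi-1},\qquad \psi(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
On $[0,\infty)$, the function $H$ is $1$-Lipschitz, $H(s)\ge(1+s)/2$, and $|H(s)-s|\le2$. Since $\arccos t\ge1-t$,
$$\psi(\rho)-\rho=\frac1\pi\int_\rho^1\arccos t\,dt\ge\frac{(1-\rho)^2}{2\pi}. \tag{4}$$

**Lemma 1.** Put $s=s_l(x)$, $s'=s_l(x')$ and $\rho=\rho_l(x,x')$. For $0<\xi\le1$,
$$\big|G_l(x,x')-\big(ss'\psi(\rho)-s-s'+\pi\big)\big|\le\xi H(s)H(s') \tag{5}$$
except with $\mathbb P_l$-probability at most $C\exp(-n_l\xi^2/C)$. Moreover, if $a$ is the gain of layer $l$, then
$$\mathbb E_l\,s_{l+1}(x)^p\le Ca^p(1+s^p)\qquad(2\le p\le16). \tag{6}$$

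*Proof of Lemma 1.* Standard normal variables $Z,Z'$ with correlation $\rho$ satisfy $2\mathbb EZ_+Z'_+=\psi(\rho)$ [11] and $\mathbb EZ_+=1/\sqrt{2\pi}$. So each product in (3) has conditional mean $ss'\psi(\rho)-s-s'+\pi$.

Since $H(s)\ge(1+s)/2$, the variable $\varphi(sZ)/H(s)$ is sub-Gaussian with an absolute constant. The products divided by $H(s)H(s')$ are therefore uniformly sub-exponential. By Bernstein's inequality [19, Sec. 2.8], their average deviates from its mean by more than $\xi/2$ with probability at most $2\exp(-n_l\xi^2/C)$. The remaining term $\pi/n_l$ is at most $\xi H(s)H(s')/2$ if $n_l\xi\ge3$. If $n_l\xi<3$, the claimed probability bound is trivial.

Inequality (6) follows from Jensen's inequality applied to the average in (3). ∎

For $x=x'$, (5) says that $G_l(x,x)=H(s)^2(1+O(\xi))$. Thus a wide layer with gain $a$ maps the length $s$ to approximately $aH(s)$.

#### 2) Program of Gains

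**Definition 4.** A *program* is a list $(a_0,\dots,a_m)$ of positive gains, with $m\ge1$. For $T\ge2$, a *$T$-run* from $r\ge0$ is any sequence
$$r_0=a_0r(1+\xi_0),\qquad r_j=a_jH(r_{j-1})(1+\xi_j)\quad(1\le j\le m)$$
with all $|\xi_j|\le1/T$. Its *result* is $r_m$.

The program *computes* $\Phi$ on $[0,B]$ with error $\gamma$ at *cost* $T$ if the following hold.

- $m\le T$, and all gains lie in $[1/T,T]$.
- Every $T$-run from every $r\in[0,B]$ has a result within $\gamma$ of $\Phi(r)$.

We concatenate two programs by multiplying the last gain of the first by the first gain of the second. A run of the concatenation is a run of the first followed by a run of the second. Concatenating $k$ programs of cost $T$ gives cost at most $kT^2$. If two programs have errors $\gamma,\gamma'$ and the second computes a $\Lambda$-Lipschitz map, the composition has error $\Lambda\gamma+\gamma'$. Here the domain of the second must contain all exact and approximate intermediate values.

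**Lemma 2.** Let $B\ge2$, $1/B\le|\alpha|\le B$ and $|\beta|,|t|\le B$. Each of the following maps can be computed on $[0,B]$ with error $1/B$ at cost $B^C$:

- (a) $r\mapsto(\alpha r+\beta)_+$;
- (b) $r\mapsto(\alpha(r-t)^2+\beta)_+$;
- (c) $r\mapsto1/(r+t)$, provided $t\ge1/B$.

The lemma can be applied to the same map with $B$ replaced by any fixed power of $B$. Consequently, a composition of boundedly many such maps, with parameter bounds polynomial in $B$, can be computed with any fixed inverse-polynomial error at polynomial cost. Within the proof we use this only for the cases already established.

*Proof of Lemma 2.* (a) First consider $\alpha(r-t)_+$ with $\alpha>0$ and $t\ge0$. Let $M\ge4$ and $m=\lfloor Mt\rfloor+1$. Use the program $(M,1,\dots,1,\alpha/M)$ with $m+1$ gains.

Distinguishing whether $s\le\sqrt M+1$, we get
$$(s-1)_+\le H(s)\le\max\{\sqrt M+1,\ s-1+2/\sqrt M\}.$$
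By induction, the $m$-th iterate satisfies
$$(Mr-m)_+\le H^m(Mr)\le\max\{\sqrt M+1,\ Mr-m+2m/\sqrt M\}.$$
So the run with all $\xi_j=0$ has error at most $CB^2/\sqrt M$. All these iterates are at most $MB$, and $H$ is $1$-Lipschitz. Hence, for $T\ge m$, the perturbations $\xi_j$ change the result by at most $CmB^2/T$. Choose $M$ and then $T$ as large powers of $B$.

Next, $H(s)=\sqrt\pi-s/\sqrt\pi+O(s^2)$. For $\delta\le1/B$ and $T\ge2/\delta$, the program $(\delta,\sqrt\pi/\delta)$ therefore computes $\pi/\delta-r$ with error $C(\delta B^2+1/(\delta T))$. Choose $1/\delta$ and then $T$ as large powers of $B$. Following this program by a map of the first kind gives $(\alpha r+\beta)_+$ for $\alpha<0$. For $\alpha>0$, use
$$(\alpha r+\beta)_+=\big(\alpha B+\beta-\alpha(B-r)_+\big)_+ .$$

(b) For $\delta\le1/(2B)$, compute $1+\delta(r-t)$ by (a), and apply $H$ with the program $(1,1)$. We have
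$$H(1+\delta(r-t))=\sqrt{\pi-1}+\frac{\delta^2(r-t)^2}{2\sqrt{\pi-1}}+O(\delta^4B^4).$$
One more map of type (a) gives the required function up to $O(\delta^2B^5)$. Take $1/\delta$ to be a large power of $B$.

(c) Let $h=1/(tk)$ for an integer $k$, and let $\Phi(w)=w/(1+hw)$. This map is $1$-Lipschitz on $[0,\infty)$, and
$$|\Phi(w)-(w-hw^2)_+|\le h^2w^3,\qquad \frac1{r+t}=\frac{t-\Phi^k(r)}{t^2}.$$
By (b), we compute $(w-hw^2)_+$ on $[0,B+1]$ with error $k^{-2}$. Concatenating $k$ copies computes $\Phi^k$ with error at most $CB^5/k$. For $k$ a large power of $B$, all intermediate values stay in $[0,B+1]$. A map of type (a) finishes the computation. ∎

#### 3) Lookup Tables

**Definition 5.** For $B\ge2$, a *$B$-table* consists of closed intervals $I_1,\dots,I_N\subset[6/5,B]$ at mutual distance at least $1/B$, together with values $y_1,\dots,y_N\in[1,B]$. We write $Y=\max_jy_j$.

A $B$-table is also a $B'$-table for every $B'\ge B$. A program holds only one real number, so it cannot keep a copy of its input while it builds its output. Nevertheless, it can evaluate any table.

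**Lemma 3.** For every $B$-table there is a program of cost $T\le B^C$, with $a_0=1$, whose $T$-runs have the following properties.

- From $r\in I_j$, the result is within $1/B$ of $y_j$.
- From any $r\in[0,B]$, the result lies in $[1/2,Y+1]$.

*Proof of Lemma 3.* Begin with the program $(1,1)$, which computes $H$ with error $1/(32B)$ at cost $B^C$. Since $H'\ge1/8$ on $[6/5,\infty)$, it sends the $I_j$ into intervals of $[0,16B]$ at mutual distance at least $1/(16B)$. After replacing $B$ by $16B$, we may therefore drop the condition $a_0=1$ and work with intervals $I_1<\cdots<I_N$ in $[0,B]$. Note that $N\le B^2+1$.

We process the intervals as a queue. Stage $j$ slides everything to the left until $I_j$ has collapsed onto $0$. It then moves the point $0$ to a prescribed position, while the other relevant points hardly move.

Set $\tau_0=0$ and
$$\tau_j=\max I_j+\frac1{2B},\qquad Y_j=y_j+\tau_N-\tau_j\in[1,3B].$$
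Set also $\gamma=1/(16NB)$, $\omega=\sqrt{\gamma/(4B)}$ and $\nu_j=\omega^2/Y_j$. For $v\ge0$, define
$$J_j(v)=v+\frac{\omega^2}{v+\nu_j}.$$
Then
$$J_j(0)=Y_j,\qquad J_j(v)\le v+3B,\qquad |J_j(v)-v|\le\gamma\quad\text{for }v\ge\frac1{4B}. \tag{7}$$

Let $B'=5NB$ and $\beta_j=\nu_j/(B'+2)^2$. For $0\le v\le B'$, put $w=1/(v+\nu_j+\omega)$. Then
$$w-\omega w^2=\frac{v+\nu_j}{(v+\nu_j+\omega)^2}\ge\beta_j,$$
and so
$$J_j(v)=\frac1{(w-\omega w^2-\beta_j)_++\beta_j}-\nu_j-2\omega .$$
Thus $J_j$ is a composition of four maps from Lemma 2. It follows that
$$\Phi_j(r)=J_j\big((r-\tau_j+\tau_{j-1})_+\big)$$
can be computed on $[0,B']$ with error $\gamma$ at cost $B^C$. Concatenate these programs for $j=1,\dots,N$. By (7), the values between stages remain in $[0,B']$ for every input in $[0,B]$.

Let $r\in I_k$. We claim that the value after stage $j$ is within $2j\gamma\le1/(8B)$ of
$$\begin{cases}r-\tau_j&(j<k),\\ y_k+\tau_N-\tau_j&(j\ge k).\end{cases}$$
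This holds for $j=0$. Suppose it holds for $j-1$.

- If $j<k$, then $r-\tau_j\ge1/(2B)$. The argument of $J_j$ is at least $1/(4B)$, so the error grows by at most $2\gamma$.
- If $j=k$, then $r-\tau_j\le-1/(2B)$. The argument of $J_j$ is exactly $0$, so the new value is within $\gamma$ of $Y_k$.
- If $j>k$, the argument is at least $1-1/(8B)$. The error again grows by at most $2\gamma$.

After stage $N$, the value is within $1/(8B)$ of $y_k$. Finally, compute the $1$-Lipschitz map
$$\min\{Y,\max\{1,r\}\}=\big(Y-(Y-1-(r-1)_+)_+\big)_+$$
on $[0,B']$ with error $1/(2B)$. ∎

### D. The Relation Between Depth and the Ratio of the Desired Parameters

#### 1) Unbounded Depth

An *$N$-step function* is constant on each of the $N$ equal subintervals of $[0,1]$. We call these subintervals *cells*.

**Theorem 1.** Let $0<\epsilon<1$ and $0<\eta<1/2$. Suppose that $\widehat{F^*}$ is within $L^2$-distance $\sqrt\epsilon/4$ of an $N$-step function, and put $A=N/(\epsilon\eta)$. For every $0<\sigma\le A^{-C}$ there is an architecture with common scale $\sigma$, at most $A^C$ layers and widths at most $A^C\sigma^{-2}$, such that
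$$R_\epsilon\ge\tfrac12-\eta .$$

Every nonconstant target in $L^2$ satisfies the hypothesis for some $N$. For an $\alpha$-Hölder target one can take $N=O(\epsilon^{-1/(2\alpha)})$. The same $\sigma$ serves all targets with the same $N$.

The widths can also prescribe the whole distribution of the network.

**Theorem 2.** For a Borel probability measure $\mu$ on $\mathbb S$, the following are equivalent.

1. $\mu$ is invariant under $u\mapsto-u$.
2. For each $\sigma>0$ there is an architecture with common scale $\sigma$ such that, as $\sigma\to0$, the distribution of $\widehat F_\theta$ converges weakly to $\mu$, for the norm topology of $L^2[0,1]$.

Both theorems rest on the following lemma.

**Lemma 4.** There is an absolute constant $C_0$ with the following property. For every $B$-table and every $0<\sigma\le B^{-C_0}$ there is a list of $m\le B^{C_0}$ widths, each at most $B^{C_0}\sigma^{-2}$, which we call a *block*.

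Suppose that these are the widths $n_l,\dots,n_{l+m-1}$ of a network with $\sigma_{l+1}=\cdots=\sigma_{l+m}=\sigma$. Let $z$ be any $z_i^{(l+m)}$, and let $s=s_{l+m}$. For inputs $x,x_*$, put $\zeta=z(x_*)/s(x_*)$. Then:

- (i) if $s_l(x)\le B$, then $\mathbb E_l\,s(x)^8\le(Y+3)^8$;
- (ii) if $s_l(x)\in I_j$ and $s_l(x_*)\le B$, then $\mathbb E_l(z(x)-y_j\zeta)^2\le1/B$;
- (iii) in all cases, $\mathbb E_l\,s(x)^p\le\exp(B^{C_0})(1+s_l(x)^p)$ for $2\le p\le16$.

If the last width of the block is multiplied by a positive integer $q$, the same statements hold for $z/\sqrt q$ and $s/\sqrt q$.

The variables $\zeta$ of different units are exactly independent standard normals. They are independent of the layers before $l+m$. We always take $x_*=1$ in the next two proofs.

*Proof of Theorem 1.* Let $u$ be the orthogonal projection of $\widehat{F^*}$ onto the $N$-step functions. Then $\|u-\widehat{F^*}\|\le\sqrt\epsilon/4$ and $|u|\le\sqrt N$. The step function $y=u+\sqrt N+1$ has values $y_j\in[1,3\sqrt N]$.

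Since $\sigma_1=1$, the first length is the deterministic function
$$s_1(x)=\sqrt{\pi(1+x^2)/2}\in[6/5,2],$$
and $s_1'(x)\ge x/2$. For $0<\delta<1$, put
$$D_j=\Big[\frac{j-1+\delta}N,\frac jN\Big],\qquad I_j=s_1(D_j).$$
The $I_j$ are at mutual distance at least $\delta/(2N^2)$. Together with the $y_j$, they form a $B$-table whenever $B\ge\max\{Y,2N^2/\delta\}$.

Use its block as the hidden layers, so that $z=\sqrt{\pi/2}\,F_\theta$. Apply Lemma 4(ii) on the $D_j$, and Lemma 4(i) on the remaining set of measure $\delta$. This gives
$$\mathbb E\|z-\zeta y\|^2\le\frac1B+34Y^2\delta . \tag{8}$$
Take $\delta=10^{-5}\eta^3\epsilon/N$ and $B=2N^2/\delta\le A^C$. The right side of (8) is then at most $\eta^3\epsilon/32$.

By Markov's inequality, $\|z-\zeta y\|\le\eta\sqrt\epsilon/4$ except with probability $\eta/2$. Also $\mathbb P(\zeta\ge\eta)\ge1/2-\eta/2$. When both events hold, $\|z/\zeta-y\|\le\sqrt\epsilon/4$, and (1) gives $\|\widehat F_\theta-\widehat{F^*}\|\le\sqrt\epsilon$. ∎

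*Proof of Theorem 2.* Every network has a sign-symmetric distribution, so 2 implies 1.

Conversely, among the symmetric measures, those of the form
$$\mu=\sum_{i=1}^Q p_i\,\frac{\delta_{u_i}+\delta_{-u_i}}2,\qquad p_i>0,$$
are weakly dense, where the $u_i\in\mathbb S$ are $N$-step functions for a common $N$. Fix such a measure and $0<\eta<1/2$. By a diagonal argument, it suffices to come within Prokhorov distance $C\eta$ of $\mu$ for all sufficiently small $\sigma$.

We use two blocks separated by a narrow layer. The narrow layer produces a random number, and the second block uses it to select $i$.

**Step 1: the second block.** Choose $k$ with $2^{-k}<\eta$. For independent standard normals $\zeta_1,\dots,\zeta_k$, let
$$\chi=\Big(\sum_{h=1}^k(\zeta_h)_+^2\Big)^{1/2}.$$
This variable is positive with probability $1-2^{-k}$ and has no positive atoms. So there are disjoint compact intervals $U_i\subset(0,\infty)$ with $\mathbb P(\chi\in U_i)=(1-\eta)p_i$.

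Choose $\Lambda\ge1$ so large that the intervals $\Lambda^jU_i$, for $1\le j\le N$ and $1\le i\le Q$, are disjoint subsets of $[6/5,\infty)$. Put $y^{(i)}=u_i+\sqrt N+1$. The second table assigns to $\Lambda^jU_i$ the value of $y^{(i)}$ on cell $j$. Fix $B_2\ge\eta^{-5}$ for which this is a $B_2$-table.

**Step 2: the first block and the narrow layer.** The first table assigns $\Lambda^j$ to $s_1(D_j)$. As $\sigma\to0$, let $\delta\to0$ and let the parameter $B_1$ of this table tend to infinity, slowly enough for Lemma 4 to apply. Multiply the last width of the block by $q=\lceil\sigma^{-2}\rceil$. Follow the block by a layer $l$ of width $k$, and let $\zeta_1,\dots,\zeta_k$ be the variables of Lemma 4 for its units.

By (3),
$$s_{l+1}(x)^2=\sum_{h=1}^k\Big(\big(\sigma z_h^{(l)}(x)\big)_+-\sigma\sqrt{\pi/2}\Big)^2+\frac{\pi\sigma^2}2 .$$
Let $x$ be uniform on $[0,1]$ and independent of the parameters, and let $j(x)$ be its cell. Since $\sigma\sqrt q\to1$, Lemma 4(i) and (ii) give
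$$s_{l+1}(x)-\Lambda^{j(x)}\chi\to0\ \text{ in probability},\qquad \limsup_{\sigma\to0}\mathbb E\,s_{l+1}(x)^4<\infty . \tag{9}$$
The convergence also holds at $x_*$.

**Step 3: the output.** Append the second block and the output unit. Let $z=\sqrt{\pi/2}\,F_\theta$, with associated variable $\zeta$.

By (9), the probability that $\chi\in U_i$ but either $s_{l+1}(x)\notin\Lambda^{j(x)}U_i$ or $s_{l+1}(x_*)>B_2$ tends to zero. Since $B_2$ is fixed, Lemma 4(iii) and the Cauchy–Schwarz inequality show that this event contributes $o(1)$ to the mean squared error. Lemma 4(ii) therefore gives
$$\limsup_{\sigma\to0}\sum_i\mathbb E\big[\mathbf 1_{\chi\in U_i}\|z-\zeta y^{(i)}\|^2\big]\le\eta^5 .$$

For small $\sigma$, outside an event of probability $C\eta$, we have $\chi\in U_i$ for some $i$, $|\zeta|\ge\eta$, and $\|z-\zeta y^{(i)}\|\le\eta^2$. By (1), these imply
$$\|\widehat F_\theta-\operatorname{sign}(\zeta)u_i\|\le2\eta .$$
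The sign of $\zeta$ is uniform and independent of $\chi$. This proves the required bound on the Prokhorov distance. ∎

It remains to prove Lemma 4.

*Proof of Lemma 4.* We first realize the table in the lengths, then drive the correlation to one, and finally control the exceptional event.

**Step 1: the widths.** Apply Lemma 3 with $16B$ in place of $B$. We obtain a program $(1,a_1,\dots,a_{m'})$ of cost $T\le B^C$. Put
$$\gamma=\frac1{32B^3},\qquad k=\lceil8\pi/\gamma^2\rceil,\qquad m=m'+k .$$
Let $M$ and $1/\xi$ be sufficiently large fixed powers of $B$. Define $m$ gains by
$$(b_1,\dots,b_m)=(a_1,\dots,a_{m'-1},\,Ma_{m'},\,1,\dots,1,\,1/M),$$
and take
$$n_{l+j-1}=\lceil2b_j^2/\sigma^2\rceil .$$
These widths lie between $B^{-C}\sigma^{-2}$ and $B^C\sigma^{-2}$. If $C_0$ is large, each actual gain equals $b_j$ up to a relative error $\xi$. Iterating (6) proves (iii) with a bound $\exp(B^C)$, where $C$ does not depend on $C_0$.

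Let $\mathcal E$ be the event that (5) holds in all $m$ layers for the three pairs formed from $x$ and $x_*$. By Lemma 1,
$$\mathbb P_l(\mathcal E^c)\le Cm\exp(-B^{-C}\sigma^{-2}). \tag{10}$$

Assume $s_l(x),s_l(x_*)\le B$. For (i), we may take $x_*=x$. On $\mathcal E$, the lengths through the first $m'$ layers follow a $T$-run, apart from the final factor $M$. So $s_{l+m'}/M\in[1/2,Y+1]$ at both inputs. If $s_l(x)\in I_j$, then $s_{l+m'}(x)/M$ is within $1/(16B)$ of $y_j$.

**Step 2: the correlation.** Work on $\mathcal E$, and postpone the last factor $1/M$. Since $|H(s)-s|\le2$, each of the last $k$ layers changes the length divided by $M$ by at most $C(1/M+B\xi)$. By the choice of $M$ and $\xi$, the total change is at most $1/(16B)$. Thus both lengths stay above $M/4$. After the factor $1/M$ is applied,
$$s(x)\le Y+2,\qquad |s(x)-y_j|\le\frac1{8B}\quad\text{if }s_l(x)\in I_j .$$

By (5), each of these layers maps the correlation $\rho$ between $x$ and $x_*$ to $\psi(\rho)+O(1/M+\xi)$. We may assume that this error is at most $\gamma^2/(4\pi)$. By (4), the quantity $1-\rho$ decreases by at least $\gamma^2/(4\pi)$ whenever it is at least $\gamma$. Otherwise it increases by at most $\gamma$. After $k$ layers it is therefore at most $2\gamma$.

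For the final correlation $\rho$,
$$\mathbb E_{l+m}(z(x)-y_j\zeta)^2=(s(x)-y_j)^2+2y_js(x)(1-\rho). \tag{11}$$
Under the hypotheses of (ii), this is at most $1/(2B)$ on $\mathcal E$.

**Step 3: the exceptional event.** The right side of (11) is always at most $(s(x)+B)^2$. By the Cauchy–Schwarz inequality and Step 1, the contribution of $\mathcal E^c$ to (i) and to (ii) is at most $\exp(B^C)\,\mathbb P_l(\mathcal E^c)^{1/2}$. By (10), this is at most $1/(2B)$ when $C_0$ is large. This proves (i) and (ii).

Multiplying the last width by $q$ multiplies its gain by $\sqrt q$ and preserves the bounds of Lemma 1. The last assertion follows. ∎

#### 2) Bounded Depth

The blocks use wide layers. We now show that no amount of width can replace their depth.

**Theorem 3.** Let $F^*$ be continuous and not affine. There is a constant $C$, depending only on $F^*$, such that every architecture with $L$ layers, with arbitrary widths and scales, satisfies
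$$R_\epsilon\le CL\,\epsilon^{1/(8L)}\qquad(0<\epsilon<1).$$

A nonconstant affine target has ratio $1/2$ already for $L=1$, so it must be excluded. Theorems 1 and 3 and inequality (2) give the following.

**Corollary 1.** Let $R_\epsilon^{(L)}$ be the supremum of the ratio over architectures with at most $L$ layers. For every continuous non-affine target,
$$\lim_{\epsilon\to0}R^{(L)}_\epsilon=0\ \text{ for every }L,\qquad \lim_{L\to\infty}R^{(L)}_\epsilon=\tfrac12\ \text{ for every }0<\epsilon<1 .$$

*Proof of Theorem 3.* In this proof, constants may depend on $u=\widehat{F^*}$. We express agreement with the target at three inputs as a linear relation, and bound how much closer one layer can come to satisfying it.

**Step 1: three inputs.** The graph of $u$ contains three non-collinear points with distinct heights. Indeed, suppose it does not, and fix three points with distinct heights. They lie on a line. Every other point differs in height from at least two of them, so it lies on the same line. Then $u$ is affine.

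For inputs $\mathbf x=(x_1,x_2,x_3)$, put
$$c_1=u(x_2)-u(x_3),\quad c_2=u(x_3)-u(x_1),\quad c_3=u(x_1)-u(x_2).$$
For $S\subset\Omega=\{1,2,3\}$ and $v\in\mathbb R^3$, define
$$\lambda_S(v)=\sum_{i\in S}c_iv_i,\qquad |v|_S=\begin{cases}\max_iv_i-\min_iv_i&(S=\Omega),\\ \max_{i\in S}|v_i|&(S\ne\Omega),\end{cases}$$
with $|v|_\emptyset=0$.

The functional $\lambda_\Omega$ vanishes on $\mathbf 1=(1,1,1)$ and on $(u(x_i))_i$. Non-collinearity means that $\lambda_\Omega(\mathbf x)\ne0$. For a nonempty proper subset $S$, the number $|\lambda_S(\mathbf 1)|$ is one of the $|c_i|$. By continuity, there are intervals $U_1,U_2,U_3$ of positive length and a constant $c_*>0$ such that
$$|c_i|\ge c_*,\qquad|\lambda_\Omega(\mathbf x)|\ge c_*\qquad\text{for all }\mathbf x\in U_1\times U_2\times U_3 .$$

Fix such a triple. Let $Z\in\mathbb R^3$ be the values of one output of $f^{(l)}$ at these inputs. Call layer $l$ *$\gamma$-generic* if
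$$\mathbb E_l\,\lambda_S(Z)^2\ge\gamma^2\,\mathbb E_l|Z|_S^2\qquad\text{for every }S\subset\Omega .$$
In the first layer, $Z=\sigma_1(w\mathbf x+b\mathbf 1)$ with independent standard normals $w,b$. So that layer is $\gamma_1$-generic for a constant $0<\gamma_1\le c_*$.

**Step 2: one unit.** Suppose that layer $l$ is $\gamma$-generic, with $\gamma\le c_*$. Let $0<t\le1$. Any $X\sim N(a,\tau^2)$ satisfies
$$\mathbb P\big(|X|<t(|a|+\tau)\big)\le Ct .$$
For $|a|\le\tau$, this follows from the maximum of the density. For $|a|>\tau>0$ and $t\le1/4$, the probability is at most $Ct(|a|/\tau)e^{-a^2/(8\tau^2)}\le Ct$. The remaining cases are trivial.

By Markov's inequality, $(\mathbb E_l|Z|_{S'}^2)^{1/2}\ge t|Z|_{S'}$ except with probability $t^2$. Hence, except with $\mathbb P_l$-probability $Ct$, all pairs $S'\subset S\subset\Omega$ satisfy
$$|\lambda_{S'}(Z)-\lambda_S(\mathbf 1)|\ge t|\lambda_S(\mathbf 1)|+t^2\gamma|Z|_{S'} . \tag{12}$$
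Call a unit *good* if (12) holds for all these pairs, and *bad* otherwise.

Let $V=Z_+-\mathbf 1$ be the output of the unit, and take $S'=\{i\in S:Z_i>0\}$. The left side of (12) is then $|\lambda_S(V)|$. If $S=\Omega$, we have $|V|_S=|Z|_{S'}$. If $S$ is nonempty and proper, we have $|V|_S\le1+|Z|_{S'}$. Every good unit therefore satisfies
$$|\lambda_S(V)|\ge t^2\gamma|V|_S\qquad\text{for every }S. \tag{13}$$

**Step 3: one layer.** Fix $S$, and give each unit the weight $W=|V|_S^2$. We have
$$\mathbb E_lW^2\le C(\mathbb E_lW)^2. \tag{14}$$
For $S=\Omega$, this follows from the symmetry of $Z$, the moments of Gaussian variables, and
$$|Z_+|_\Omega\le|Z|_\Omega\le|Z_+|_\Omega+|(-Z)_+|_\Omega .$$
For proper $S$, it follows from $\mathbb E_lV_i^4\le C(\mathbb E_lV_i^2)^2$, which holds because $H(s)\ge(1+s)/2$.

We claim that the good units carry at least half of the total weight, except with probability $C\sqrt t$. We may assume $\mathbb E_lW>0$. If $n_l\le t^{-1/2}$, a union bound shows that all units are good outside such an event.

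Suppose instead that $n_l>t^{-1/2}$. By (14) and Chebyshev's inequality, the total weight is at least $n_l\mathbb E_lW/2$, except with probability $C\sqrt t$. By (14) and the Cauchy–Schwarz inequality, the bad units have expected total weight at most $C\sqrt t\,n_l\mathbb E_lW$. Their weight thus exceeds $n_l\mathbb E_lW/4$ with probability at most $C\sqrt t$. This proves the claim.

Let $V^1,\dots,V^{n_l}$ be the outputs of the units, and put $V^0=\mathbf 1$ for the bias. The vector $V^0$ also satisfies (13). Outside an event of probability $C\sqrt t$, the vector $Z'$ of the next layer satisfies, for all $S$,
$$\mathbb E_{l+1}\lambda_S(Z')^2=\sigma_{l+1}^2\sum_{j=0}^{n_l}\lambda_S(V^j)^2\ge\frac{t^4\gamma^2}2\,\sigma_{l+1}^2\sum_{j=0}^{n_l}|V^j|_S^2\ge\frac{t^4\gamma^2}6\,\mathbb E_{l+1}|Z'|_S^2 .$$
The last inequality holds because $|\cdot|_S^2$ is a maximum of at most three squares of linear functionals. So layer $l+1$ is $(t^2\gamma/3)$-generic.

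**Step 4: the output.** Iterate Step 3, and apply (12) to the output with $S=S'=\Omega$. Writing $F_\theta(\mathbf x)=(F_\theta(x_i))_i$, we obtain
$$\mathbb P\Big(|\lambda_\Omega(F_\theta(\mathbf x))|<\gamma_1(t^2/3)^L|F_\theta(\mathbf x)|_\Omega\Big)\le CL\sqrt t . \tag{15}$$
This bound is trivially true for $t>1$ as well.

We may assume that $\epsilon$ is below a constant depending on $u$. Suppose that $\|\widehat F_\theta-u\|^2\le\epsilon$. By Markov's inequality, for at least half of the triples in $U_1\times U_2\times U_3$, all three errors $|\widehat F_\theta(x_i)-u(x_i)|$ are at most $C\sqrt\epsilon$. For these triples,
$$|\lambda_\Omega(\widehat F_\theta(\mathbf x))|\le C\sqrt\epsilon,\qquad|\widehat F_\theta(\mathbf x)|_\Omega\ge c_*/2 .$$
Both quantities ignore additive constants and scale in the same way. Hence $|\lambda_\Omega(F_\theta(\mathbf x))|<C'\sqrt\epsilon\,|F_\theta(\mathbf x)|_\Omega$ for a constant $C'$.

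Choose $t$ with $\gamma_1(t^2/3)^L=C'\sqrt\epsilon$, so that $\sqrt t\le C\epsilon^{1/(8L)}$. Averaging (15) over the triples proves the theorem. ∎

## III. Applications

### A. The Sine and the Weierstrass Function

The two targets used in [1] are Hölder continuous and not affine. With our activation, Theorem 1 gives each of them an architecture with ratio at least $0.49$ and a number of units polynomial in $1/\epsilon$.

By Theorem 3, even a ratio of $0.01$ requires
$$L\ge c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
for small $\epsilon$, however many units are used. Here $c>0$ depends on the target.

### B. The Ratio Without Standardization

Without standardization, the random amplitude of the output must also be correct. For nonnegative targets, this is the only cost.

**Corollary 2.** Let $F^*\in L^2[0,1]$ be nonnegative and nonzero. There are $c,C>0$, depending on $F^*$, such that for all small $\epsilon$,
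$$c\sqrt\epsilon\le\sup\mathbb P\big(\|F_\theta-F^*\|^2\le\epsilon\big)\le C\sqrt\epsilon,$$
where the supremum is over all architectures.

*Proof of Corollary 2.* Given the hidden layers, $\langle F_\theta,F^*\rangle/\|F^*\|^2$ is a centered Gaussian variable. It must lie within $\sqrt\epsilon/\|F^*\|$ of $1$. Every centered Gaussian density is at most $1/2$ on $[1/2,\infty)$, which gives the upper bound.

For the lower bound, take a positive step function $y$ within $\sqrt\epsilon/4$ of $F^*$. Estimate (8) applies to any step function with values at least $1$. Apply it to a multiple of $y$, and rescale $\sigma_L$. This makes $\mathbb E\|F_\theta-\zeta y\|^2$ arbitrarily small. The event $|\zeta-1|\le\sqrt\epsilon/(2\|y\|)$ has probability at least a constant multiple of $\sqrt\epsilon$, and the bound follows. ∎

### C. Several Inputs

For $d\ge2$ inputs, a fully connected Gaussian first layer makes the distribution of the network invariant under rotations. Some asymmetry in the wiring is therefore needed. We let the early layers form $d$ separate fully connected *towers*, each reading one coordinate. All later layers remain fully connected.

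**Corollary 3.** With these architectures, Theorem 2 holds on $[0,1]^d$. In particular, the supremum of $R_\epsilon$ is $1/2$ for every nonconstant $F^*\in L^2([0,1]^d)$ and every $0<\epsilon<1$.

*Proof of Corollary 3.* Lemmas 1 and 4 do not use the dimension of the input. Use step functions on $N^d$ cubic cells in the proof of Theorem 2.

For tower $i$, take the block of the table $s_1(D_j)\mapsto\sqrt{j+1}$, and multiply its last width by $N^{i-1}$. As $\sigma\to0$, let $\delta\to0$ and let the parameter of this table tend slowly to infinity.

The squared length at the first common layer is the sum of the squared lengths that the towers would produce separately, minus $(d-1)\pi\sigma^2/2$. By Lemma 4 and (11), at a uniform input lying in cell $(j_1,\dots,j_d)$ it converges in probability to
$$\sum_{i=1}^dN^{i-1}(j_i+1).$$
The same holds at $x_*=(1,\dots,1)$, and the length has bounded eighth moment. These limits are distinct integers, all at least $2$.

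For the first table in the proof of Theorem 2, take small intervals around their square roots, with values $\Lambda,\Lambda^2,\dots,\Lambda^{N^d}$. For fixed $B_1$, the event of missing the intended interval at $x$ or $x_*$ contributes $o(1)$ to the mean squared error and to the fourth moment. This follows from Lemma 4(iii) and the Cauchy–Schwarz inequality. Letting $B_1\to\infty$ slowly enough gives (9). Steps 1 and 3 of that proof apply with $N^d$ cells.

For the last assertion, take $\mu$ uniform on $\{\pm\widehat{F^*}\}$. ∎

## IV. Conclusion

We determined the supremum over architectures of the ratio of the desired parameters, for the activation $t_+-1$. It equals $1/2$ for every target and every accuracy. At any fixed depth, it tends to zero with the error for every continuous non-affine target. Moreover, the layer widths can produce any sign-symmetric distribution on standardized functions. In this model, a preference of random networks for simple functions must therefore come from a restriction on the architecture.

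The polynomial exponents in our construction are large, and we do not propose these networks for practical use. The least depth needed for a constant ratio lies between our nearly logarithmic lower bound and our polynomial upper bound for Hölder targets. The construction also depends on the offset in the activation, since the length map of the unshifted ReLU is monotone. Characterizing the limiting distributions for the unshifted ReLU with independent parameters remains open.
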